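# When Is Optimal Output Regulation Structurally Stable? Generic Thresholds for Over-Actuated and Under-Actuated Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regulator equations of Bernhard and Adamy give the stationary solution of least input power for an over-actuated linear system, and that of least error power for an under-actuated one. We ask whether one controller can reach this optimum for all plants near a nominal one, with a finite gain from noise to deviation. The exosystem is harmonic, known and measured. The plant has known order $n$, $m$ inputs, and $q\le n$ measurements that include the $p$ regulated outputs. For generic plants and reference amplitudes, such a controller exists if and only if the plant is square, or it has one input and no disturbances, or the reference has at least $n+m\lceil n/q\rceil$ undisturbed modes and $(m-p)\lceil n/q\rceil\le n-p$. In these cases a nonlinear regulator without probing converges exponentially. In the other generic cases, the best worst-case deviation of any causal controller is of the order of the square root of the noise level. The last inequality requires more sensors than surplus actuators, and no reference, however rich, can make up for its failure.

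## I. Introduction

Classical output regulation is structurally stable. An internal model keeps the stationary error at zero under all small changes of the plant [2], [3], and small noise causes proportionally small errors.

For non-square systems, zero error is either not the whole goal or not attainable. Bernhard and Adamy [1] derived regulator equations that select the stationary solution of least input power or of least error power. Their control uses the exact plant matrices. It is natural to ask whether feedback can preserve this optimality under uncertainty, as it preserves zero error.

The difficulty is that an optimal input uses one input direction at each frequency, while its optimality depends on the directions that it does not use. We show that the optimal motion sometimes reveals the missing information and sometimes hides it. For generic data, a few integers decide which case occurs.

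### A. Problem Formulation and Main Contribution

The plant is
$$
\dot x=Ax+Bu+E_d\bar x+w_1,\qquad z=C_m x+D_m\bar x+w_2, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, measurement $z\in\mathbb R^q$ and noise $w=(w_1,w_2)$. The regulated output is $y=Cx+D_d\bar x$, where $C$ and $D_d$ are the first $p$ rows of $C_m$ and $D_m$, and $1\le p\le q\le n$. References and disturbances come from
$$
\dot{\bar x}=\bar A\bar x,\qquad \bar y=\bar C\bar x,\qquad \bar x(0)=\bar x_0\in\mathbb R^{\bar n}. \tag{2}
$$
The controller knows (2) and, as in [1], has access to $\bar x$. Of the $\bar n$ modes of (2), $\nu$ are known not to enter (1). We call them *undisturbed*. A constant counts as one mode and a sinusoid as two.

The plant $\theta=(A,B,C_m,E_d,D_m)$ is only known to lie in a ball $\Theta$ of radius $\rho$ around a nominal plant $\theta_0$.

Fix real weights $R\succ0$ and $Q\succ0$, and let $(\Pi^*(\theta)\bar x,\Gamma^*(\theta)\bar x)$ be the optimal stationary state and input of [1]. For $m\ge p$, they minimize the mean of $u^{\mathsf T}Ru$ subject to $y=\bar y$. For $m<p$, they minimize the mean of $(y-\bar y)^{\mathsf T}Q(y-\bar y)$. We measure the deviation
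$$
e_\theta=\big(x-\Pi^*(\theta)\bar x,\;u-\Gamma^*(\theta)\bar x\big)
$$
by the power seminorm $\|f\|_P=\limsup_{T\to\infty}\big(\frac1T\int_0^T|f|^2dt\big)^{1/2}$.

**Robust Optimal Output Regulation Problem (ROORP).** Find $\rho>0$, $c>0$ and one controller such that, for all $\theta\in\Theta$, $x(0)$ and $w$,
$$
\|e_\theta\|_P\le c\,\|w\|_P. \tag{3}
$$

The noise is essential here. Without it, a single initial experiment could identify the plant for all time. To grade the cases in which (3) is impossible, we define
$$
\mathcal E(\eta)=\inf_{\text{controllers}}\;\sup\big\{\|e_\theta\|_P:\ \theta\in\Theta,\ x(0)\in\mathbb R^n,\ \|w\|_P\le\eta\big\}. \tag{4}
$$
Two questions arise:

1. When is the ROORP solvable?
2. If it is not, how fast does $\mathcal E(\eta)$ decay as $\eta\to0$?

Put $\ell=\lceil n/q\rceil$. The answers depend on the inequalities
$$
\nu\ge n+m\ell, \tag{5a}
$$
$$
(m-p)\,\ell\le n-p. \tag{5b}
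$$
The second holds automatically for $m\le p$.

Our **main contributions** hold under the assumptions of Section II-B and for all sufficiently small $\rho$:

- If (5b) fails, then $\mathcal E(\eta)$ is of order $\sqrt\eta$. This holds for every nominal plant and every exosystem, provided that there is some reference or disturbance (Theorem 1).
- Under an explicit rank test, a finite-dimensional controller without probing solves the ROORP. For $m\ne p$, the test is passed generically if (5a) and (5b) hold (Theorem 2).
- For any given frequencies and generic $(\theta_0,\bar C)$, the ROORP is solvable exactly when $m=p$, or $m=1$ and $\nu=\bar n$, or (5a) and (5b) hold. The order of $\mathcal E(\eta)$ is $\eta$ in these cases and $\sqrt\eta$ otherwise (Theorem 3).

### B. State of the Art

The solutions in [1] assume a known plant. That energy-optimal redundant inputs obey a generally non-causal linear relation is also used in [4]. Plant uncertainty in input allocation is treated by tuning an annihilator from data [5] and by robust optimization [6]. Adaptive rejection of sinusoids for unknown multivariable plants is studied in [7].

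In optimal steady-state control, [8] constructs optimality models for constant disturbances from the steady-state gain of the plant. Time-varying problems are connected to output regulation in [9], and in [10] under the assumption that the gradient is measured. We know of no work that determines, from the dimensions of a non-square plant and its exosystem, whether exact optimality can survive unstructured parameter changes with a finite noise gain.

Two of our ideas come from other areas. First, adaptive LQ control has long recognized that an optimal policy can hide parameters on which it depends [11]. Perturbations in such directions give the regret lower bounds of [12] and [13]; see also [14]. Our blind directions and the two-plant argument in Proposition 1 are deterministic, stationary versions of this idea.

Second, our rank test is a frequency-domain counterpart of those in [15] and [16], and (5a) resembles the length of the shortest experiment in [16]. There the input is chosen freely. Here optimality dictates it, which is the source of (5b). We also have to show that a failure of the test affects the optimum, and not only the identification of the plant.

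### C. Outline

Section II reduces both questions to a first-order sensitivity test. Section III evaluates this test and proves the main results. Section IV discusses consequences and limits. The controller analysis and the genericity proofs are in Appendices A and B.

## II. Preliminaries

### A. Mathematical Notations

We write $M^{\mathsf T}$ and $M^{\mathsf H}$ for the transpose and the conjugate transpose, and $|\cdot|$ for the Euclidean or Frobenius norm. The derivative with respect to $\theta$ is $\mathrm D$. Once a direction $h$ is fixed, we abbreviate $\delta f=\mathrm Df(\theta)h$. The letter $c$ denotes positive constants that may change from line to line. We write $f\asymp g$ if $g/c\le f\le cg$ for $0<\eta\le1$.

A property is *generic* if it holds outside the zero set of a nonzero polynomial, and hence on an open dense set of full measure. The data $\bar A,\bar x_0,\nu,Q,R$ are always fixed. In particular, the frequencies need not be generic.

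The transfer matrices are $G(s)=C(sI-A)^{-1}B$ and $G_m(s)=C_m(sI-A)^{-1}B$. The matrix $O_l$ stacks $C_m,C_mA,\dots,C_mA^{l-1}$, and $O_0$ is void.

### B. Definitions and Basic Assumptions

**Assumption 1.** The eigenvalues $s_1,\dots,s_{\bar n}$ of $\bar A$ are simple and lie on the imaginary axis, and $\bar x_0=\sum_jv_j$ with $\bar Av_j=s_jv_j$, $v_j\neq0$. The set $\{s_1,\dots,s_\nu\}$ is closed under conjugation. The plant $\theta$ ranges over the real vector space defined by $E_dv_j=0$ and $D_mv_j=0$ for $j\le\nu$.

Any exosystem admitted in [1] has simple eigenvalues once it is restricted to the span of the trajectory through $\bar x_0$.

**Assumption 2.** At $\theta_0$, the pair $(A,B)$ is stabilizable, $(C_m,A)$ is detectable, no $s_j$ is an eigenvalue of $A$, and each $G_j:=G(s_j)$ has rank $\min(m,p)$.

We take $\rho$ so small that Assumption 2 holds throughout $\Theta$.

**Definition 1 (Controller).** A controller is any causal map from $z$ to $u$, both locally square integrable, for which the closed loop has a solution on $[0,\infty)$ for all $\theta\in\Theta$, $x(0)$ and $w$. It may be nonlinear, time-varying and infinite-dimensional, and in (4) it may depend on $\eta$. Bounds refer to all closed-loop solutions.

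A real matrix $X$ with $\bar n$ columns corresponds one-to-one to the conjugate-symmetric family of its phasors $Xv_j$. We set $\|X\|:=\|X\bar x\|_P=(\sum_j|Xv_j|^2)^{1/2}$. Let
$$
r_j=\bar Cv_j,\qquad d_j=\big(C_m(s_jI-A)^{-1}E_d+D_m\big)v_j,\qquad \tilde r_j=r_j-[\,I_p\ \ 0\,]d_j .
$$
Both costs are sums over the modes. Hence the optimal phasors $u_j=\Gamma^*v_j$ solve weighted least-norm and least-squares problems:
$$
m\ge p:\qquad Ru_j=G_j^{\mathsf H}\lambda_j,\qquad \lambda_j=(G_jR^{-1}G_j^{\mathsf H})^{-1}\tilde r_j, \tag{6a}
$$
$$
m<p:\qquad G_j^{\mathsf H}\lambda_j=0,\qquad \lambda_j=Q(\tilde r_j-G_ju_j). \tag{6b}
$$
These are the equations $(\mathcal{RE}^u)$ and $(\mathcal{RE}^y)$ of [1] after elimination of state and costate. They show that $\Gamma^*$ is a smooth function of the $G_j$ and $d_j$, and a rational function of $(\theta,\bar C)$.

A stationary input $\Gamma\bar x$ produces the stationary measurement $\mathcal Z(\theta,\Gamma)\bar x$, where
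$$
\mathcal Z(\theta,\Gamma)v_j=G_m(s_j)\Gamma v_j+d_j. \tag{7}
$$
Let $Z^*(\theta)=\mathcal Z(\theta,\Gamma^*(\theta))$. Let $S(\theta)$ be the partial derivative of $\mathcal Z$ with respect to $\theta$, with the input frozen at $\Gamma^*(\theta)$. Thus $S(\theta)h$ has the phasors $\delta G_m(s_j)u_j+\delta d_j$.

**Definition 2 (Blind direction).** A direction $h$ is *blind* at $\theta$ if $S(\theta)h=0$ and $\mathrm D\Gamma^*(\theta)h\ne0$.

To first order, such a change of the plant moves the optimum but is invisible while the old optimal input is applied.

### C. A Unifying Sensitivity Approach

One controller structure gives all our upper bounds. Let the subscript $0$ mark nominal matrices, and choose $K$ and $L$ such that $A_0-B_0K$ and $A_0-LC_{m0}$ are Hurwitz. Consider
$$
\dot{\hat x}=A_0\hat x+B_0u+L(z-C_{m0}\hat x),\qquad u=-K\hat x+F\bar x+\epsilon F_{\rm p}x_{\rm p}, \tag{8a}
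$$
$$
\dot{\hat W}=\left(\begin{bmatrix}u\\ z\end{bmatrix}-\hat W\psi\right)\psi^{\mathsf T},\qquad
\psi=\begin{bmatrix}\bar x\\ x_{\rm p}\end{bmatrix},\qquad
\hat W=\begin{bmatrix}\begin{matrix}\hat\Gamma\\ \hat Z\end{matrix}&\hat W_{\rm p}\end{bmatrix}, \tag{8b}
$$
$$
\dot F=\kappa\Big(\Psi\big(\hat Z-\mathcal Z(\theta_0,\hat\Gamma),\ \hat W_{\rm p}/\epsilon\big)-F\Big). \tag{8c}
$$
Here $x_{\rm p}$ is a vector of probing sinusoids. *Without probing* means that $x_{\rm p}$, $F_{\rm p}$ and $\hat W_{\rm p}$ are void and $\epsilon=1$.

The filter (8b) estimates the stationary input and measurement. As in internal model control [17], the mismatch with the nominal model is fed back. A globally Lipschitz map $\Psi$ converts it into the optimal feedforward gain.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\rho$ be sufficiently small.

a) For $0<\eta\le1$, we have $\eta/c\le\mathcal E(\eta)\le c\sqrt\eta$.

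b) If some interior point of $\Theta$ has a blind direction, then $\mathcal E(\eta)\asymp\sqrt\eta$.

c) Suppose that, near $\theta_0$, the rank of $S(\theta)$ is constant and no plant has a blind direction. Then a controller (8) without probing solves the ROORP, and $\mathcal E(\eta)\asymp\eta$. For $w=0$, it gives $e_\theta(t)\to0$ exponentially from all initial states of plant and controller.

*Proof.* The upper bounds and the convergence are proved in Appendix A. For the lower bounds, write $e_\theta=(\tilde x,\tilde u)$, so that $\dot{\tilde x}=A\tilde x+B\tilde u+w_1$.

For a), take $w_2=0$ and a constant $w_1$ with $|w_1|=\eta$. If $\|e_\theta\|_P$ is finite, then $\tilde x(T)/T\to0$ along some sequence $T\to\infty$. Averaging the differential equation over $[0,T]$ gives $\eta\le|[A\ B]|\,\|e_\theta\|_P$.

For b), let $h$ be blind at $\theta$ and put $\theta'=\theta+\tau h$. Primes mark the matrices of $\theta'$. There is $c_1>0$ such that, for small $\tau>0$,
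$$
\|\Gamma^*(\theta')-\Gamma^*(\theta)\|\ge2c_1\tau,\qquad \|Z^*(\theta)-\mathcal Z(\theta',\Gamma^*(\theta))\|\le c\tau^2 .
$$
Suppose that a controller has a worst-case deviation below $c_1\tau$ at noise level $\eta$. Let $(x,u,z)$ be a closed-loop solution for $\theta$ and $w=0$. Let $\Pi'\bar x$ be the stationary state of the plant $\theta'$ under the input $\Gamma^*(\theta)\bar x$. Substitution shows that $(\tilde x+\Pi'\bar x,u,z)$ is a closed-loop solution for $\theta'$ with the noise
$$
\begin{aligned}
w_1'&=(A-A')\tilde x+(B-B')\tilde u,\\
w_2'&=(C_m-C_m')\tilde x+\big(Z^*(\theta)-\mathcal Z(\theta',\Gamma^*(\theta))\big)\bar x .
\end{aligned} \tag{9}
$$
Hence $\|w'\|_P\le c_2\tau^2$, with $c_2$ independent of the controller. Choose $\tau=\sqrt{\eta/c_2}$, after enlarging $c_2$ so that $\tau$ is small enough for all $\eta\le1$. Then $w'$ is admissible. The same signal $u$ is therefore at distance less than $c_1\tau$ from both $\Gamma^*(\theta)\bar x$ and $\Gamma^*(\theta')\bar x$, which is impossible. Thus $\mathcal E(\eta)\ge c_1\sqrt{\eta/c_2}$. ∎

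To find blind directions, we collect the optimal state and the first input derivatives at the undisturbed modes:
$$
H=\big[\chi(s_1,u_1)\ \cdots\ \chi(s_\nu,u_\nu)\big],\qquad
\chi(s,u)=\begin{bmatrix}(sI-A)^{-1}Bu\\ u\\ \vdots\\ s^{\ell-1}u\end{bmatrix}\in\mathbb C^{n+m\ell}. \tag{10}
$$
A row $(\alpha,\beta_0,\dots,\beta_{\ell-1})$ maps $\chi(s,u)$ to $\xi(s)u$, where
$$
\xi(s)=\alpha(sI-A)^{-1}B+\sum_{l<\ell}\beta_ls^l. \tag{11}
$$
For $m\neq p$, we also need the directions in which the optimization is free to vary $u_j$. They form the space $\mathcal T_j=\operatorname{null}G_j$ if $m>p$, and $\mathcal T_j=\mathbb C^m$ if $m<p$.

## III. Structural Stability of Optimal Output Regulation

We use three generic properties, which are proved in Appendix B.

**Lemma 1.** The following hold for generic $\theta$.

a) $\operatorname{rank}O_\ell=n$, and $(C,A)$ is observable with observability index $\lceil n/p\rceil$.

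b) For $m>p$, the equation $G(s)\zeta(s)\equiv0$ has a nonzero polynomial solution of degree less than $\ell$ if and only if (5b) fails.

c) Let $m\ne p$, let $\bar C$ be fixed, and let $i$ be a mode with $i>\nu$ or $r_i\ne0$. Then there is $k\in\mathbb R^n$ with
$$
O_{\ell-1}k=0,\qquad \lambda_i^{\mathsf H}C(s_iI-A)^{-1}k\ne0. \tag{12}
$$
For generic $(\theta,\bar C)$, such a $k$ exists for every mode $i$.

### A. If There Are Too Many Surplus Actuators

… then the optimal inputs satisfy a differential relation that does not depend on the exosystem. The next lemma turns relations into blind directions.

**Lemma 2.** Let $m\neq p$ and $\theta\in\Theta$. Let $\xi$ be of the form (11), with real coefficients and $\xi(s_j)u_j=0$ for all $j\le\nu$. Suppose that some mode $i$ admits a vector $b\in\mathcal T_i$ with $\xi(s_i)b\ne0$ and a vector $k$ with (12). Then $\theta$ has a blind direction.

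*Proof.* Choose
$$
\delta A=k\alpha,\qquad \delta B=\sum_{l<\ell}A^lk\beta_l,\qquad \delta C_m=0,\qquad \delta E_d=0 .
$$
Since $O_{\ell-1}k=0$, we have $C_m(sI-A)^{-1}A^lk=s^lC_m(sI-A)^{-1}k$ for $l<\ell$. Therefore
$$
\delta G_m(s)=C_m(sI-A)^{-1}k\;\xi(s).
$$
For $j\le\nu$, this gives $\delta G_m(s_j)u_j=0$, and $\delta d_j=0$ holds by Assumption 1. For $j>\nu$, choose $\delta D_mv_j$ such that $\delta G_m(s_j)u_j+\delta d_j=0$. These choices are conjugate symmetric, so they define a real direction $h$ with $S(\theta)h=0$.

Suppose that $\delta\Gamma^*=0$, and put $g=C(s_iI-A)^{-1}k$. If $m>p$, differentiating the first equation in (6a) gives
$$
\xi(s_i)^{\mathsf H}g^{\mathsf H}\lambda_i+G_i^{\mathsf H}\delta\lambda_i=0 .
$$
If $m<p$, (6b) gives the same equation, with $\delta\lambda_i=0$ because $S(\theta)h=0$ and $\delta u_i=0$. In both cases, multiplication by $b^{\mathsf H}$ removes the second term and leaves a nonzero first term. This is a contradiction. ∎

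This leads to our **first main result**, which needs no genericity.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\bar C\ne0$ or $\nu<\bar n$. If $(m-p)\ell>n-p$, then $\mathcal E(\eta)\asymp\sqrt\eta$ for every sufficiently small $\rho$. In particular, the ROORP has no solution.

*Proof.* The inequality implies $m>p$. There is a mode $i$ with $i>\nu$ or $r_i\neq0$. By density, some interior point $\theta$ of $\Theta$ has the properties in Lemma 1.

Let $\zeta$ be a nonzero real polynomial solution of $G\zeta\equiv0$ of least degree. Its degree is less than $\ell$. It has no zero in $\mathbb C$, since otherwise a real scalar factor could be removed. Put $\xi(s)=\zeta(-s)^{\mathsf T}R$. This has the form (11) and equals $\zeta(s)^{\mathsf H}R$ on the imaginary axis. By (6a),
$$
\xi(s_j)u_j=\big(G_j\zeta(s_j)\big)^{\mathsf H}\lambda_j=0\quad\text{for all } j .
$$
The vector $b=\zeta(s_i)$ lies in $\mathcal T_i$, and $\xi(s_i)b=b^{\mathsf H}Rb>0$. Lemma 2 and Proposition 1b) give $\mathcal E(\eta)\asymp\sqrt\eta$. A solution of the ROORP would give $\mathcal E(\eta)\le c\eta$ on every smaller ball, so none exists. ∎

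*Remark 1.* The equations $(\mathcal{RE}^u)$ of [1] explain (5b). They express the optimal input as $u=-R^{-1}B^{\mathsf T}\phi$, where the costate obeys $\dot\phi=-A^{\mathsf T}\phi+C^{\mathsf T}\lambda$ with $\lambda(t)=\sum_j\lambda_je^{s_jt}$. Thus the $n+m\ell$ signals $x,u,\dots,u^{(\ell-1)}$ are linear functions of the $2n+p(\ell-1)$ signals $x,\phi,\lambda,\dots,\lambda^{(\ell-2)}$. They can be independent only if (5b) holds.

*Example 1.* Let $n=m=2$, $p=q=1$, $R=I$, $\nu=\bar n$ and
$$
G^\tau(s)=\frac{\big[\,s+2+\tau(1-s)\quad\ \ s+1-\tau(2-s)\,\big]}{(s+1)(s+2)} .
$$
The optimal phasors for $G^0$ are multiples of $(2-s_j,\,1-s_j)^{\mathsf T}$, which $G^\tau(s_j)-G^0(s_j)$ annihilates. For every reference, the optimal input for $G^0$ therefore achieves exact tracking on every $G^\tau$. But $|G^\tau(s_j)|^2=(1+\tau^2)|G^0(s_j)|^2$. On $G^\tau$, this input uses $1+\tau^2$ times the necessary power, and the stationary measurement gives no sign of it.

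### B. If the Reference Has Enough Undisturbed Modes

… and (5b) holds, then the optimal motion itself can serve as the experiment. We first exclude blind directions.

**Lemma 3.** A plant $\theta\in\Theta$ has no blind direction in each of these cases:

a) $m=p$;

b) $m=1$, $\nu=\bar n$ and all $u_j\ne0$;

c) $\operatorname{rank}O_\ell=n$ and $\operatorname{rank}H=n+m\ell$.

In case c), $S(\theta)h=0$ holds if and only if $\delta G_m\equiv0$ and all $\delta d_j=0$.

*Proof.* Let $S(\theta)h=0$. In case a), differentiating $G_ju_j=\tilde r_j$ gives $G_j\delta u_j=0$, so $\delta u_j=0$. In case b), $\delta G_m(s_j)=0$ and $\delta d_j=0$ for all $j$, so $\delta\Gamma^*=0$.

In case c), a left inverse of $O_\ell$ provides matrices $P_l$, smooth near $\theta$, with $C_mA^\ell+\sum_{l<\ell}P_lC_mA^l=0$. Now $s^lG_m(s)$ equals $C_mA^l(sI-A)^{-1}B$ plus a polynomial of degree less than $l$. Hence
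$$
P(s)G_m(s)=N(s),\qquad P(s)=s^\ell I+\sum_{l<\ell}P_ls^l, \tag{13}
$$
where $N$ is a polynomial of degree less than $\ell$. Differentiation gives
$$
P\,\delta G_m=\delta N-\delta P\,G_m .
$$
Each row $\xi$ of the right side has the form (11). The left side shows that $\xi(s_j)u_j=0$ for $j\le\nu$. Since $H$ has full row rank, $\xi=0$. Since $\det P\not\equiv0$, we obtain $\delta G_m\equiv0$. Then $S(\theta)h=0$ gives $\delta d_j=0$ for all $j$, and so $\delta\Gamma^*=0$. The converse in the last statement follows from (7). ∎

The rank of $H$ needs care, because its columns contain optimal inputs that depend on the plant. The next lemma is proved in Appendix B. The idea is that output injection changes the stationary states but leaves the set of possible optimal inputs unchanged.

**Lemma 4.** Let $m\ne p$ and let (5b) hold. The following are true for generic $(\theta,\bar C)$.

a) If (5a) holds, then $\operatorname{rank}H=n+m\ell$.

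b) If (5a) fails, and $m\ge2$ or $\nu<\bar n$, then there are a mode $i$ and $b\in\mathcal T_i$ with $\chi(s_i,b)\notin\operatorname{range}H$.

We can now state our **second main result**.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that $\operatorname{rank}O_\ell=n$ and $\operatorname{rank}H=n+m\ell$ at $\theta_0$. Then a controller (8) without probing solves the ROORP for sufficiently small $\rho$. For $w=0$, it drives every plant in $\Theta$ exponentially to its own optimal stationary solution, from all initial states. If $m\ne p$ and (5a), (5b) hold, both rank conditions are satisfied for generic $(\theta_0,\bar C)$.

*Proof.* The rank conditions persist near $\theta_0$, so Lemma 3c) excludes blind directions there. They also make $(A,B,C_m)$ minimal, because the vectors $(s_jI-A)^{-1}Bu_j$ span $\mathbb C^n$ and lie in the complexified reachable subspace.

For a minimal triple, $\delta G_m\equiv0$ holds if and only if
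$$
(\delta A,\delta B,\delta C_m)=(XA-AX,\ XB,\ -C_mX)
$$
for some $X\in\mathbb R^{n\times n}$, which is then unique. This standard fact follows by differentiating the factorization of the Hankel matrix and of its shift. The direction $\delta E_d$ is free, and the equations $\delta d_j=0$ determine $\delta D_m$. By Lemma 3, the kernel of $S(\theta)$ thus has constant dimension near $\theta_0$, and Proposition 1c) applies. The last statement follows from Lemmas 1a) and 4a). ∎

### C. The Generic Classification

It remains to show that a shortage of modes hides information that the optimum needs. This gives our **third main result**.

**Theorem 3.** Let Assumption 1 hold. For generic $(\theta_0,\bar C)$ satisfying Assumption 2, the ROORP is solvable if and only if one of the following holds:

1. $m=p$;
2. $m=1$ and $\nu=\bar n$;
3. $\nu\ge n+m\lceil n/q\rceil$ and $(m-p)\lceil n/q\rceil\le n-p$.

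In these cases, a controller (8) without probing is a solution. For every sufficiently small $\rho$, we have $\mathcal E(\eta)\asymp\eta$ in these cases and $\mathcal E(\eta)\asymp\sqrt\eta$ otherwise.

*Proof.* The map $S$ is rational in $(\theta,\bar C)$. For generic data, its rank is therefore maximal and locally constant. Moreover, all $u_j$ are generically nonzero. Cases 1 and 2 follow from Lemma 3a), b) and Proposition 1c). Case 3 with $m\ne p$ follows from Theorem 2 and Proposition 1a).

Now suppose that none of the three cases holds, so that $m\neq p$. If (5b) fails, Theorem 1 applies. Otherwise (5a) fails and Lemma 4b) applies. It gives a complex row that annihilates $H$ but not $\chi(s_i,b)$.

The set of columns of $H$ is closed under conjugation. Hence the real and imaginary parts of this row both annihilate $H$, and one of them does not annihilate $\chi(s_i,b)$. That part defines a real $\xi$ with $\xi(s_j)u_j=0$ for $j\le\nu$ and $\xi(s_i)b\ne0$. By Lemmas 1c) and 2, $\theta_0$ has a blind direction. Proposition 1b) gives $\mathcal E(\eta)\asymp\sqrt\eta$ for all small $\rho$, which excludes (3). ∎

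## IV. Discussion

### A. Sensors and Surplus Actuators

Since $\ell\ge n/q$, condition (5b) implies $q>m-p$. Conversely, $q>m-p$ implies (5b) once $n\ge(q-1)^2+pq$. For plants of high order, (5b) thus says exactly that there are more sensors than surplus actuators.

If the whole state is measured, as in [1], then (5a) and (5b) read $\nu\ge n+m$ and $m\le n$. If only the regulated output is measured, Theorem 1 excludes every plant with $m\ge2p$, including every over-actuated plant with a single output. With $q=p$, the over-actuated case of least order that is generically solvable is $(n,m,p)=(4,3,2)$. It requires five undisturbed sinusoids.

### B. If the Controller Is Linear

… then rich references do not help.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $m\ne p$, $m\ge2$ and generic $(\theta_0,\bar C)$. No finite-dimensional linear time-invariant controller with inputs $z$ and $\bar x$ stabilizes $\theta_0$ and attains the optimal stationary solution for all $\theta$ near $\theta_0$.

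*Proof.* Suppose that such a controller exists. Restrict the exosystem to one real mode or one conjugate pair. By superposition, the controller attains the optimum for the restricted exosystem. By closed-loop stability, it satisfies (3) on a small ball. The restricted data are the image of $(\theta_0,\bar C)$ under a surjective linear map, so they are generic as well. They have at most $2<n+m\ell$ undisturbed modes, which contradicts Theorem 3. ∎

The map $\Psi$ in (8c) avoids this obstruction by using measurements at some frequencies to correct the input at others.

### C. If the Noise Is Uniformly Small

… then blind directions still exclude a finite gain. Let $h$ be blind at an interior point $\theta$ of $\Theta$, and suppose that the noise-free deviation $e_\theta$ is bounded and tends to zero. The noise (9) then satisfies $\sup|w'|=O(\tau)$ and $\limsup|w'|=O(\tau^2)$, and the initial state changes by $O(\tau)$. Yet $\limsup|e_{\theta'}|\ge2c_1\tau$. Hence even a local bound $\limsup|e_\theta|\le c\limsup|w|$ cannot hold uniformly on $\Theta$.

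### D. Limits of the Results

As in classical structural stability, the results are local in the plant parameters, and we do not estimate the admissible radius $\rho$. Case 3 of Theorem 3 relies on the known order $n$ and makes no statement about unmodeled dynamics. For non-generic references, such as references that vanish in some channels, Proposition 1 and Theorems 1 and 2 remain valid, but we do not claim the classification of Theorem 3.

## V. Conclusion

For generic data and small parameter uncertainty, we determined when the optimal stationary solutions of [1] can be made structurally stable with a finite noise gain. Apart from square plants and undisturbed single-input plants, this requires enough undisturbed reference modes and, for over-actuated plants, enough sensors. When both are available, a nonlinear regulator reaches the exact optimum without probing. When either is missing, every causal controller has a worst-case deviation of at least the order $\sqrt\eta$, and probing with amplitude $\sqrt\eta$ attains this order.

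## Appendix A

We prove the upper bounds in Proposition 1. All constants here are independent of $\theta$, of $\epsilon\in(0,1]$ and of small $\rho$.

For constant $F$, the loop (1), (8a) is linear and exponentially stable, uniformly for $\theta$ near $\theta_0$. For $w=0$, its stationary response is $(u,z)=W(\theta,F)\psi$, where
$$
W(\theta,F)=\begin{bmatrix}\begin{matrix}\Gamma(\theta,F)\\ \mathcal Z(\theta,\Gamma(\theta,F))\end{matrix}&\epsilon W_{\rm p}(\theta)\end{bmatrix}
$$
and $\Gamma(\theta,F)$ is affine in $F$.

Let $\hat X\bar x$ be the stationary response of the observer to $(u,z)=(\Gamma^*\bar x,Z^*\bar x)$, and put $F^*(\theta)=\Gamma^*+K\hat X$. Then $F^*$ is a fixed linear function of $(\Gamma^*,Z^*)$. By uniqueness of the stationary response, $\Gamma(\theta,F^*(\theta))=\Gamma^*(\theta)$. Finally, define the mismatch at the optimum,
$$
M(\theta)=Z^*(\theta)-\mathcal Z(\theta_0,\Gamma^*(\theta)),
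$$
and write $\Delta f=f(\theta')-f(\theta)$.

**Lemma A.1.** Let $x_{\rm p}$ be void or consist of the sines and cosines of distinct positive frequencies that do not occur in $\bar x$. Suppose that, for all $\theta,\theta'$ near $\theta_0$,
$$
\|\Delta\Gamma^*\|\le c\big(\|\Delta M\|+|\Delta W_{\rm p}|\big). \tag{A.1}
$$
Then, for small $\rho$, there are a globally Lipschitz map $\Psi$ and a gain $\kappa$ proportional to $\epsilon$ such that (8) achieves
$$
\|e_\theta\|_P\le c\big(\|w\|_P/\epsilon+\epsilon|F_{\rm p}|\big) \tag{A.2}
$$
for all $\theta\in\Theta$ and all initial states. Without probing and noise, $e_\theta\to0$ exponentially.

*Proof.* Since $Z^*=M+\mathcal Z(\theta_0,\Gamma^*)$, the bound (A.1) also holds for $\Delta F^*$. Hence $(M(\theta),W_{\rm p}(\theta))\mapsto F^*(\theta)$ is well defined and Lipschitz. A real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant [18]. Extending each entry gives $\Psi$. The closed loop is then globally Lipschitz in its state, so its solutions exist for all time.

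By (7), the map $\Gamma\mapsto\mathcal Z(\theta,\Gamma)-\mathcal Z(\theta_0,\Gamma)$ has Lipschitz constant at most $c\rho$. Put $\tilde W=\hat W-W(\theta,F)$ and $f=\|F-F^*(\theta)\|$, and let $\hat\Psi$ be the value of $\Psi$ in (8c). If $\tilde W=0$ and $f=0$, then $\hat\Psi=F^*(\theta)$. Therefore, for small $\rho$,
$$
\|\hat\Psi-F^*(\theta)\|\le c\rho f+c_3|\tilde W|/\epsilon\le f/2+c_3|\tilde W|/\epsilon . \tag{A.3}
$$

Let $\tilde x_c$ be the difference between $(x,\hat x)$ and its stationary response to the frozen gain $F(t)$. The stationary responses are affine in $F$, so
$$
\dot{\tilde x}_c=A_c(\theta)\tilde x_c+O(|w|+\|\dot F\|),\qquad
\dot{\tilde W}=-\tilde W\psi\psi^{\mathsf T}+O(|\tilde x_c|+|w|+\|\dot F\|),
$$
where $A_c(\theta)$ is the Hurwitz matrix of the loop.

The system $\dot X=-X\psi\psi^{\mathsf T}$ is uniformly exponentially stable if $\psi$ is continuous and bounded and $\int_t^{t+T}\psi\psi^{\mathsf T}\succeq I$ for some $T$ and all $t$ [19]. This applies here, because the mean of $\psi\psi^{\mathsf T}$ over $[t,t+T]$ converges, uniformly in $t$, to $\operatorname{diag}(\sum_jv_jv_j^{\mathsf H},\,I/2)\succ0$. The cascade is thus uniformly exponentially stable. By variation of constants, there are $\mu,c_4>0$ such that $|(\tilde x_c,\tilde W)|\le V$, where
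$$
\dot V=-\mu V+c_4(|w|+\|\dot F\|),\qquad V(0)=c_4|(\tilde x_c,\tilde W)(0)| .
$$
From (8c) and (A.3), almost everywhere,
$$
\dot f\le\kappa(-f/2+c_3V/\epsilon),\qquad \|\dot F\|\le\kappa(3f/2+c_3V/\epsilon).
$$
Choose $\kappa=\mu\epsilon/(10c_3c_4)$ and put $\mathcal V=V+4c_4f$. Then
$$
\dot{\mathcal V}\le-\tfrac{\mu}{2}V-\tfrac{c_4\kappa}{2}f+c_4|w|\le-\min\big(\tfrac\mu2,\tfrac\kappa8\big)\mathcal V+c_4|w| .
$$
Young's convolution inequality on $[0,T]$ gives $\|\mathcal V\|_P\le c\|w\|_P/\epsilon$. For $w=0$, $\mathcal V$ decays exponentially. Both claims now follow from $|e_\theta|\le c(\mathcal V+\epsilon|F_{\rm p}|)$. ∎

*Proof of Proposition 1c).* Let $\Phi=(\Gamma^*,Z^*)$. By (7), $\operatorname{null}\mathrm D\Phi=\operatorname{null}S\cap\operatorname{null}\mathrm D\Gamma^*$. This equals $\operatorname{null}S$ because there are no blind directions. So $\Phi$ has constant rank, and it maps a neighborhood of $\theta_0$ onto an embedded submanifold.

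The linear part of the affine map $(\Gamma,Z)\mapsto Z-\mathcal Z(\theta_0,\Gamma)$ sends $\mathrm D\Phi(\theta_0)h$ to $S(\theta_0)h$. It is therefore injective on the tangent space at $\Phi(\theta_0)$. Near that point, the restriction of the map to the submanifold has a Lipschitz inverse. This means $\|\Delta\Phi\|\le c\|\Delta M\|$, so Lemma A.1 applies without probing. ∎

*Proof of the upper bound in Proposition 1a).* Let each component of $F_{\rm p}x_{\rm p}$ be a sum of $2n$ cosines. Choose all $2nm$ frequencies positive, distinct and different from those of $\bar x$.

Let $T_\theta$ be the transfer matrix of the loop (1), (8a) from a signal added to $u$ to the pair $(u,z)$, with blocks $T^u_\theta$ and $T^z_\theta$. The loop has order $2n$, and $T_\theta(\infty)$ does not depend on $\theta$. Hence $\Delta T$ is a polynomial matrix of degree less than $4n$, divided by the product of the two closed-loop characteristic polynomials. At the $s_j$ and at the probing frequencies, this product is bounded above and away from zero.

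The matrix $W_{\rm p}$ records each column of $T_\theta$ at $4n$ points of the imaginary axis. Lagrange interpolation therefore gives $|\Delta T(s_j)|\le c|\Delta W_{\rm p}|$.

The block $T_\theta^u(s_j)$ is invertible. Indeed, a zero input phasor forces the phasors of $z$ and $\hat x$ to vanish, and then that of the added signal too. Since $G_m(s_j)=T_\theta^z(s_j)T_\theta^u(s_j)^{-1}$, we get $|\Delta G_m(s_j)|\le c|\Delta W_{\rm p}|$. Next,
$$
M(\theta)v_j=\big(G_m(s_j)-G_{m0}(s_j)\big)u_j+d_j-d_{j0}
$$
implies $|\Delta d_j|\le c(\|\Delta M\|+|\Delta W_{\rm p}|+\rho\|\Delta\Gamma^*\|)$. As $\Gamma^*$ is a smooth function of the $G_j$ and $d_j$, the same bound holds for $\|\Delta\Gamma^*\|$. For small $\rho$ the last term is absorbed, and (A.1) follows. Taking $\epsilon=\sqrt\eta$ in (A.2) completes the proof. ∎

## Appendix B

We repeatedly use two facts. A rational function that is nonzero at one point is generically nonzero. A polynomial that is nonzero at a complex point is also nonzero at some real point.

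*Proof of Lemma 1.* a) Both are rank conditions, and each is met by integrator chains of nearly equal lengths.

b) For $\zeta(s)=\sum_{l<\ell}\zeta_ls^l$, division gives
$$
(sI-A)^{-1}B\zeta(s)=\pi(s)+(sI-A)^{-1}\sum_{l<\ell}A^lB\zeta_l ,
$$
where $\pi$ is a polynomial of degree at most $\ell-2$. For observable $(C,A)$, the identity $G\zeta\equiv0$ is thus equivalent to
$$
\sum_{l<\ell}A^lB\zeta_l=0,\qquad C\pi(s)\equiv0. \tag{B.1}
$$
These are $n+p(\ell-1)$ real linear equations in $m\ell$ unknowns. They have a nonzero solution if (5b) fails.

If (5b) holds, take $A=\operatorname{diag}(0_{p\times p},A_2)$, $B=\operatorname{diag}(I_p,B_2)$ and $C=[I_p\ 0]$. Let $(A_2,B_2)$ consist of $m-p$ integrator chains, each of length at least $\ell$. The first equation in (B.1) forces $\zeta_0$ and the last $m-p$ components of $\zeta$ to vanish. The second removes all remaining coefficients. So the coefficient matrix of (B.1) has full column rank here, and hence generically.

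c) Let $C_{m,l}$ be the $l$-th row of $C_m$. We first show that $C_{m,1}(s_iI-A)^{-1}$ and the rows of $O_{\ell-1}$ are generically independent. After multiplication by $A-s_iI$, this is equivalent to the independence of
$$
C_{m,1}\quad\text{and}\quad C_{m,l}(A-s_iI)^{l'},\qquad 1\le l\le q,\ \ 1\le l'\le\ell-1 .
$$
Let $A-s_iI$ shift each unit row to the next one, and let $C_{m,l}$ be the unit row with index $(l-1)(\ell-1)+1$. Then the listed rows are the first $q(\ell-1)+1\le n$ unit rows, as required.

Fix such a generic real pair $(A,C_m)$. There is a real $k\in\operatorname{null}O_{\ell-1}$ with $g=C(s_iI-A)^{-1}k\ne0$. Choose $B$ generic. If $m<p$, then $g\notin\operatorname{range}G_i$, because $C(s_iI-A)^{-1}$ has rank $p>m$. Take $E_d=0$ and choose $D_m$ such that $\tilde r_i\ne0$. This is possible since $i>\nu$ or $r_i\neq0$.

Now replace $C$ by $TC$, where $T$ is real and $T^{\mathsf T}QT=Q$. This changes neither $\operatorname{null}O_{\ell-1}$ nor $\tilde r_i$. By (6), it turns $g^{\mathsf H}\lambda_i$ into
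$$
g^{\mathsf H}(G_iR^{-1}G_i^{\mathsf H})^{-1}T^{-1}\tilde r_i\quad(m>p),\qquad\qquad g_\perp^{\mathsf H}Q\,T^{-1}\tilde r_i\quad(m<p),
$$
where $g_\perp\ne0$ is the component of $g$ that is $Q$-orthogonal to $\operatorname{range}G_i$. The admissible matrices $T^{-1}$ span $\mathbb R^{p\times p}$, so the expression is nonzero for some $T$.

Let $\Omega$ be the orthogonal projector onto $\operatorname{null}O_{\ell-1}$, which is rational where $O_{\ell-1}$ has full row rank. We have shown that the rational function $\lambda_i^{\mathsf H}C(s_iI-A)^{-1}\Omega$ does not vanish identically in $\theta$ for the given $\bar C$. Both statements follow. ∎

*Proof of Lemma 4.* Start from a generic plant, so that Lemma 1a), b) hold and all $G_j$ exist and have full rank. Put $\mathcal U_j=\operatorname{range}R^{-1}G_j^{\mathsf H}$, which is $\mathbb C^m$ if $m<p$. The matrix $G_j$ is injective on $\mathcal U_j$. By (6), every conjugate-symmetric family $u_j\in\mathcal U_j$, $j\le\nu$, is optimal for the reference $r_j=G_ju_j$. We construct one example with the required rank and then pass to generic data.

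*Step 1: the input rows.* Let $U$ consist of the last $m\ell$ rows of $H$. We claim that the $u_j\in\mathcal U_j$ can be chosen with
$$
\operatorname{rank}U\ge\min(m\ell,\ \nu+1-n). \tag{B.2}
$$
A left null vector of $U$ is a complex polynomial row $\beta$ of degree less than $\ell$ with $\beta(s_j)u_j=0$ for $j\le\nu$.

For $m>p$, let $P_yG=N_y$ be the analogue of (13) for $(C,A)$, so that $\deg N_y<\lceil n/p\rceil$. Define
$$
\omega_\beta(s)=N_y(s)R^{-1}\beta(-s)^{\mathsf T},\qquad \deg\omega_\beta\le\lceil n/p\rceil+\ell-2 .
$$
By Lemma 1b), the linear map $\beta\mapsto\omega_\beta$ is injective. Since $G_j^{\mathsf H}=G(-s_j)^{\mathsf T}$, the equality $\beta(s_j)\mathcal U_j=0$ implies $\omega_\beta(-s_j)=0$.

If $p=1$, then $m>p$, and we let $u_j$ span $\mathcal U_j$. Each left null vector gives a scalar polynomial $\omega_\beta$ of degree at most $n+\ell-2$ with $\nu$ prescribed zeros. The left nullspace thus has dimension at most $\max(0,n+\ell-1-\nu)$, which proves (B.2).

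If $p\ge2$, a nonzero $\beta$ satisfies $\beta(s_j)\mathcal U_j=0$ for at most $n-1$ indices $j$. For $m<p$, this follows from $\deg\beta<\ell\le n$. For $m>p$, it follows from $\deg\omega_\beta\le2\lceil n/2\rceil-2\le n-1$.

Choose complex $u_j\in\mathcal U_j$ that maximize $\operatorname{rank}U$. If the rank is less than $m\ell$, fix a left null vector $\beta\neq0$ and a basis among the columns of $U$. Every index $j$ outside this basis satisfies $\beta(s_j)\mathcal U_j=0$, since otherwise a change of $u_j$ would raise the rank. Hence $\nu-\operatorname{rank}U\le n-1$, which proves (B.2).

The conjugate-symmetric families are a real form of $\prod_j\mathcal U_j$. So (B.2) also holds for such a family, and we may take all $u_j\ne0$. We fix this family.

*Step 2: the additional column.* For part a), put $\mathcal J=\{1,\dots,\nu\}$.

For part b), choose $i$ and $b$ as follows. If $\nu<\bar n$, take $i=\bar n$ and any nonzero $b\in\mathcal T_i$. If $\nu=\bar n$, then $m\ge2$, and we take $i=1$ and $b\in\mathcal T_1$ independent of $u_1$. Put $(s_0,u_0)=(s_i,b)$ and $\mathcal J=\{0,\dots,\nu\}$.

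Let $H_{\mathcal J}$ have the columns $\chi(s_j,u_j)$, $j\in\mathcal J$, and let $U_{\mathcal J}$ be its last $m\ell$ rows. The rational functions
$$
G(s)u_j/(s_j-s),\qquad j\in\mathcal J, \tag{B.3}
$$
are linearly independent over $\mathbb C$. For $m<p$, this follows by taking residues at the $s_j$, since each $G_j$ is injective. For $m>p$, the function with $j=0$, if present, has no pole at any mode, because $G_ib=0$. The residues therefore remove all terms with $j\ge1$. The remaining function is nonzero by Lemma 1b).

*Step 3: the state rows.* For a real row $\gamma$ of length $p$ and a real number $a$ that is not an eigenvalue of $A$ or $\bar A$, define the rows
$$
\varphi(a,\gamma)=\gamma C(aI-A)^{-1},\qquad f(a,\gamma)=\Big(\frac{\gamma G(a)u_j}{s_j-a}\Big)_{j\in\mathcal J}.
$$
The rows $\varphi$ span $\mathbb R^n$ by observability. The rows $f$ span $\mathbb C^{\mathcal J}$ by the independence of (B.3). Consequently, each of the following conditions holds for some choice of $n$ pairs $(a_l,\gamma_l)$, and so both hold for a generic choice:

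- the matrix $Y$ with rows $\varphi(a_l,\gamma_l)$ is invertible;
- the rows $f(a_l,\gamma_l)$ together with $U_{\mathcal J}$ have rank $\min(|\mathcal J|,\ n+\operatorname{rank}U_{\mathcal J})$.

Define the real matrix $J$ by requiring that $YJ$ has the rows $\gamma_l$. Then $Y(A+JC)=\operatorname{diag}(a_l)\,Y$.

Replace $A$ by $A+JC$. Its eigenvalues $a_l$ avoid the $s_j$. Each $G_j$ is multiplied from the left by the invertible matrix $(I-C(s_jI-A)^{-1}J)^{-1}$. Hence $\mathcal U_j$ and $\mathcal T_j$ are unchanged, and the fixed $u_j$ are optimal for the new plant and a suitable reference.

For the new plant, $Y$ maps the first $n$ rows of $H_{\mathcal J}$ to the rows $f(a_l,\gamma_l)$. With (B.2), we obtain
$$
\operatorname{rank}H_{\mathcal J}\ge\min(|\mathcal J|,\ n+m\ell,\ \nu+1).
$$
In part a), this is $n+m\ell$. In part b), it is $\nu+1$, so the additional column is not in the range of $H$.

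*Step 4: generic data.* For arbitrary $\theta$, replace $b$ by its orthogonal projection onto $\mathcal T_i$. The minors of $H_{\mathcal J}$ are then rational functions of $(\theta,\bar C)$, defined wherever all $G_j$ exist and have full rank. By Step 3, a minor of the required size is nonzero at one point. It is therefore generically nonzero. ∎
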